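# Nested-set dual chains and nearly sharp strong stationary duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual chains whose states are decreasing sequences of $k$ subsets of a finite state space. The case $k=1$ is set-valued duality. For every ergodic chain on $n$ states, we construct such a dual and derive from it a strong stationary time. From any initial distribution and at all times, its tail exceeds the separation by at most $120L\sqrt{(\log n)/k}$, where $L=\log(1+1/\pi_{\min})$. Neither monotonicity nor reversibility is assumed, and the error does not involve the mixing time. The construction gives a perfect rejection sampler whose acceptance probability is optimal up to the same error. For small error $\varepsilon$ and $(L/\varepsilon)^8\le n\le e^{L/2}$, we show that the number of sets used is optimal in the worst case, up to a factor of order $\log^3(L/\varepsilon)$.

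## 1 Introduction

### 1.1 Strong stationary duals and their levels

Throughout, $P$ is an ergodic transition matrix on a set $S$ of $n\ge2$ states, with stationary distribution $\pi$. We write $\pi_{\min}=\min_x\pi(x)$, and denote the time reversal by $\tilde P(x,y)=\pi(y)P(y,x)/\pi(x)$. Measures are row vectors and functions are column vectors. The separation from an initial distribution $\mu$ is
$$\operatorname{sep}_\mu(t)=1-\min_y\frac{\mu P^t(y)}{\pi(y)} .$$

**Definition 1.1.** A *strong stationary dual* for $(P,\mu)$ consists of a Markov chain $X^*$ on a countable set $S^*$ and a stochastic matrix $\Lambda$ from $S^*$ to $S$, called the link. The chain must reach an absorbing state $\infty$ at an almost surely finite time $T$. Its transition matrix $P^*$ and initial law $\mu^*$ must satisfy
$$\Lambda P=P^*\Lambda,\qquad \mu^*\Lambda=\mu,\qquad \Lambda(\infty,\cdot)=\pi. \tag{1.1}$$

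Diaconis and Fill [5] showed that $X^*$ can then be coupled with the original chain so that $T$ is a strong stationary time. By (1.1) we have $\mu P^t\ge\mathbb P(T\le t)\pi$, and therefore
$$\mathbb P(T>t)\ge\operatorname{sep}_\mu(t). \tag{1.2}$$
The dual is *sharp* if equality holds for all $t$.

**Definition 1.2.** A dual has *at most $k$ levels* if each density $\Lambda(z,\cdot)/\pi$ takes at most $k$ distinct positive values. Equivalently, each $\Lambda(z,\cdot)$ is a mixture of $\pi(\cdot\mid A_1),\dots,\pi(\cdot\mid A_k)$ for some nested sets $A_1\supseteq\dots\supseteq A_k$.

Our starting point is Theorem 3.4 of the source paper [15], which follows Theorem 5.5 of [5]. A transition matrix $\hat P$ is a *Liggett $\Gamma$-dual* of $\tilde P$ if $\Gamma\ge0$ and $\hat P\Gamma=\Gamma\tilde P^{T}$. That theorem states that a Doob transform of $\hat P$ is intertwined with $P$. When $\Gamma(z,x)=\mathbf 1\{x\in z\}$ and $\hat P$ is absorbing, the transform is a set-valued strong stationary dual [15, Corollary 4.3]. Such a dual has one level. These results do not bound the loss in (1.2).

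### 1.2 Nearly sharp duality

We show that the Liggett dual can always be chosen so that few levels suffice to make this loss small.

**Theorem 1.3.** *Let $P$ be ergodic on $n\ge2$ states, let $L\ge1$, and let $k\ge1$ be an integer. There is a Liggett dual of $\tilde P$ on the decreasing sequences of $k$ subsets of $S$ with the following property. For every initial distribution with $\mu/\pi\le e^L-1$, it yields a finite strong stationary dual with at most $k$ levels such that*
$$\operatorname{sep}_\mu(t)\le\mathbb P(T>t)\le\operatorname{sep}_\mu(t)+120\,L\sqrt{\frac{\log n}{k}}\qquad\text{for all }t\ge0. \tag{1.3}$$
*The choice $L=\log(1+1/\pi_{\min})$ covers every $\mu$.*

Thus $O(\varepsilon^{-2}L^2\log n)$ nested sets give error $\varepsilon$, however slowly the chain mixes. For simple random walk on a connected nonbipartite graph with $n$ vertices, this is $O(\varepsilon^{-2}\log^3n)$ sets.

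The dependence on all three parameters is nearly optimal. This remains so even if the dual may have infinitely many states, choose its levels freely, and run slower by a given factor.

**Theorem 1.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $L\ge1$ and $(L/\varepsilon)^8\le N\le e^{L/2}$, and let $K\ge1$ be an integer. Then there are an ergodic chain on at most $N$ states with $1/\pi_{\min}\le e^L-1$ and an initial distribution $\mu$ for which every strong stationary dual satisfying*
$$\mathbb P(T>Kt)\le\operatorname{sep}_\mu(t)+\varepsilon\qquad\text{for all }t\ge0$$
*needs at least*
$$\frac{c\,L^2\log N}{\varepsilon^2\log^3(L/\varepsilon)}$$
*levels.*

Earlier sharp duals either use unrestricted links or require structure in the chain. A fastest strong stationary time always exists [1], and a dual that records the elapsed time realizes it [5]. In general this dual has infinitely many states and $n-1$ levels. Sharp set-valued duals are known for suitable starts when $\tilde P$ is stochastically monotone [5, 6]. Other structural conditions appear in Fill [7], Huillet and Martínez [9], and Lorek and Szekli [10]. For general chains, Morris and Peres [12] analyzed the greedy set-valued dual through conductance, rather than by comparison with separation. Measure-valued extensions of set-valued duals were developed by Miclo [11].

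Our construction uses unbiased random rounding. This device, and the expansion of its error as a martingale, are familiar in numerical analysis [2, 4] and load balancing [14]. The new estimate is Lemma 2.3, which bounds the error on a geometric grid uniformly over transition matrices and over time.

### 1.3 Perfect rejection sampling without monotonicity

The samplers of Fill [6] and of Fill, Machida, Murdoch and Rosenthal [8] run the chain for $t$ steps from $x_0$, and then decide whether to accept the endpoint. If the accepted endpoint has law $\pi$, the acceptance probability is at most $1-\operatorname{sep}_{x_0}(t)$. Fill's algorithm attains this value in the monotone case.

Choose $L\ge1$ with $e^L-1\ge1/\pi(x_0)$, and put
$$V=\{e^{jL/k}-1:\ j=0,\dots,k\}.$$
To *round* a number $a\in[0,e^L-1]$ is to replace it by one of its two neighbors in $V$, with probabilities chosen so that the mean is $a$. Points of $V$ are left unchanged. In the *size-biased rounding* of $a>0$, the probability of each outcome $v$ is multiplied by $v/a$.

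**Algorithm 1.5.** Repeat the following steps independently until a value is accepted.

*Step 1.* Run $P$ from $x_0$ to obtain $x_1,\dots,x_t$.

*Step 2.* Put $f_0=(e^L-1)\mathbf 1_{\{x_0\}}$. For $s=1,\dots,t$, form $f_s$ by rounding the values $\tilde Pf_{s-1}(y)$ independently, using size-biased rounding at $y=x_s$.

*Step 3.* Accept $x_t$ with probability $(\min_y f_t(y))/f_t(x_t)$.

In Section 3.3 we show that this algorithm is exact for every ergodic chain, and that its acceptance probability is optimal up to the error in (1.3). Like a general set-valued dual, it stores data for every point of $S$, so we make no claim of efficiency on exponentially large spaces.

## 2 Nested-set duality

### 2.1 Construction by random rounding

Put $q=e^{L/k}$, $\delta=q-1$ and $w_j=\delta q^{j-1}$. Let $\hat S$ consist of all sequences $z=(z_1\supseteq\dots\supseteq z_k)$ of subsets of $S$, and set
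$$\Gamma(z,x)=\sum_{j=1}^k w_j\,\mathbf 1\{x\in z_j\}.$$
Since $w_1+\dots+w_j=q^j-1$, the map $z\mapsto\Gamma(z,\cdot)$ identifies $\hat S$ with the functions $f:S\to V$. A step of $\hat P$ from $f$ consists of rounding the values of $\tilde Pf$ independently. We write $(f_t)$ for this chain.

**Proposition 2.1.** *The matrix $\hat P$ is a Liggett $\Gamma$-dual of $\tilde P$. Along its paths $\min f_t$ never decreases, and $f_t$ is almost surely absorbed at a constant function.*

*Proof.* The duality relation says that $\mathbb E[f_{t+1}\mid f_t]=\tilde Pf_t$, which holds by construction. Both $\min f_t$ and $\max f_t$ lie in $V$, so $f_{t+1}$ lies between them.

Choose $t$ with $\tilde P^t>0$, and suppose that $f_0$ is not constant. With positive probability no value is rounded upward in the first $t$ steps. In that case $f_t\le\tilde P^tf_0<\max f_0$ everywhere. Repeating this at most $k$ times leads to a constant function. Since $\hat S$ is finite, absorption is almost sure. ∎

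*Example 2.2.* When $k=1$, each $y$ joins the next set independently, with probability $\tilde P(y,z_1)$. This is the set-valued dual of [15, (2.1)] for a transition rule with independent coordinates.

### 2.2 A concentration inequality uniform in time

We control the rounding errors by cutting a function into its $k$ horizontal layers. Errors in different layers are independent, and averaging by $\tilde P$ can only move mass to lower layers. Together these facts give a potential that bounds the sum of all the squared errors.

**Lemma 2.3.** *Let $L\ge1$ and $k\ge4L$. Let $f_0$ be obtained by independently rounding the values of a function $g:S\to[0,e^L-1]$. Then for all $t\ge0$, $y\in S$ and $0<u\le1/2$,*
$$\mathbb P\Big(|f_t(y)-\tilde P^tg(y)|>u\,\big(1+\tilde P^tg(y)\big)\Big)\le2\exp\Big(-\frac{ku^2}{200L^2}\Big).$$

*Proof.* Put $\kappa=\delta^2k$. Since $L/k\le\delta\le1.14\,L/k$, we have
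$$\delta<1/3,\qquad \delta\le\kappa\le1.3\,L^2/k.$$
Let $F_s=1+f_s$, $G_0=1+g$, and $G_s=\tilde PF_{s-1}$ for $s\ge1$. Thus $F_s$ is the rounding of $G_s$ to the grid $\{1,q,\dots,q^k\}$. For $0\le s\le t$ define
$$p_s=\frac{\tilde P^{t-s}(y,\cdot)}{1+\tilde P^tg(y)},\qquad M_s=p_sF_s,\qquad M_{-1}=1.$$
Then $p_sG_s=M_{s-1}$, and the event to be estimated is $\{|M_t-1|>u\}$.

Let $\sigma$ be the first $s\le t$ with $|M_s-1|>u$, or $t$ if there is none. It suffices to estimate $\mathbb P(|M_\sigma-1|>u)$. Since $F_s\le qG_s$, we have $M_s\le2$ for all $s\le\sigma$. Only such $s$ are considered below.

*Layers.* For $1\le j\le k$ put
$$\varphi_j(v)=\min\{w_j,(v-q^{j-1})^+\},\qquad \alpha_s(j)=p_s(\varphi_j\circ F_s),\qquad \beta_s(j)=p_s(\varphi_j\circ G_s),$$
and let $\xi_s=\alpha_s-\beta_s$. For $v\in[1,q^k]$ we have
$$0\le\varphi_j(v)\le\delta v,\qquad \sum_{j\ge i}\varphi_j(v)=(v-q^{i-1})^+. \tag{2.1}$$
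Hence $\alpha_s(j)$ and $\beta_s(j)$ lie in $[0,2\delta]$, and $\sum_j\xi_s(j)=M_s-M_{s-1}$. Moreover,
$$\xi_s(j)=\sum_{x:\ q^{j-1}<G_s(x)<q^j}p_s(x)\,\big(F_s(x)-G_s(x)\big).$$
Given the past before the rounding at time $s$, the variables $\xi_s(1),\dots,\xi_s(k)$ are therefore independent and centered.

*The averaging step.* Define a potential on $\mathbb R^k$ by
$$\Phi(a)=\sum_ja(j)^2-4\delta^2\sum_j j\,a(j).$$
We claim that
$$\Phi(\beta_s)\ge\Phi(\alpha_{s-1})\qquad(1\le s\le\sigma). \tag{2.2}$$
Write $\alpha=\alpha_{s-1}$, $\beta=\beta_s$ and $J(i)=\sum_{j\ge i}(\alpha(j)-\beta(j))$. Since $p_{s-1}=p_s\tilde P$, (2.1) and Jensen's inequality give $J(i)\ge0$, and $J(1)=J(k+1)=0$.

We also have $\alpha(i)=w_i\,p_{s-1}(F_{s-1}\ge q^i)$. For $i\ge2$ this gives $\alpha(i)\le q\,\alpha(i-1)$, so $\alpha(i)-\alpha(i-1)\le2\delta^2$. Summation by parts now yields
$$\begin{aligned}
\sum_j\big(\beta(j)^2-\alpha(j)^2\big)&\ge2\sum_j\alpha(j)\big(J(j+1)-J(j)\big)
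=2\sum_{i=2}^kJ(i)\big(\alpha(i-1)-\alpha(i)\big)\\
&\ge-4\delta^2\sum_iJ(i)=-4\delta^2\sum_jj\,\big(\alpha(j)-\beta(j)\big).
\end{aligned}$$
This is (2.2).

*The rounding step.* Put $\gamma_s(j)=2\beta_s(j)-4\delta^2j$. This number is known before the rounding at time $s$, and $|\gamma_s(j)|\le4\kappa$. Expanding the squares gives
$$\Phi(\alpha_s)-\Phi(\beta_s)=\sum_j\big(\xi_s(j)^2+\gamma_s(j)\xi_s(j)\big).$$
We have $\Phi(\alpha_\sigma)\le2\delta M_\sigma\le4\kappa$. Also $\Phi(\beta_0)\ge-4\kappa$, because $\sum_j\beta_0(j)\le1$. Summing over $s$ and using (2.2), we obtain on every sample path
$$\sum_{s\le\sigma}\sum_j\big(\xi_s(j)^2+\gamma_s(j)\xi_s(j)\big)\le8\kappa. \tag{2.3}$$

*An exponential martingale.* Let $\theta=\pm u/(64\kappa)$ and
$$Y_s(j)=\big(\theta-4\theta^2\gamma_s(j)\big)\,\xi_s(j).$$
Then $|Y_s(j)|\le2|\theta\xi_s(j)|\le1/2$. By conditional independence, the product $\prod_{s\le\sigma}\prod_j(1+Y_s(j))$ has expectation one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of this product is at least
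$$\theta(M_\sigma-1)-4\theta^2\sum_{s\le\sigma}\sum_j\big(\gamma_s(j)\xi_s(j)+\xi_s(j)^2\big).$$
By (2.3), it follows that $\mathbb E\,e^{\theta(M_\sigma-1)}\le e^{32\theta^2\kappa}$. Markov's inequality, applied with both signs of $\theta$, gives
$$\mathbb P(|M_\sigma-1|>u)\le2e^{-u^2/(128\kappa)}.$$
The bound on $\kappa$ completes the proof. ∎

## 3 Nested-set strong stationary duality

### 3.1 A duality theorem with early absorption

The Doob transform of [15, Theorem 3.4] has link $\pi$ only when $f_t$ is constant. We can stop sooner by removing the constant part of $f_t$ as it appears. This is the usual extraction of a stationary component [1, 5], carried out inside a Liggett dual.

Let $\hat X$ be any finite chain whose transition matrix $\hat P$ is a Liggett $\Gamma$-dual of $\tilde P$. Put
$$h=\Gamma\pi^T,\qquad c(z)=\min_x\Gamma(z,x),\qquad r=h-c.$$
On $S^*=\{z:r(z)>0\}\cup\{\infty\}$, let $\infty$ be absorbing with link $\pi$. For $z,z'\ne\infty$ set
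$$\Lambda(z,x)=\frac{(\Gamma(z,x)-c(z))\pi(x)}{r(z)},\qquad
P^*(z,z')=\frac{\hat P(z,z')r(z')}{r(z)},\qquad
P^*(z,\infty)=\frac{\hat Pc(z)-c(z)}{r(z)}.$$

**Theorem 3.1.** *Suppose that $c(z')\ge c(z)$ whenever $\hat P(z,z')>0$. Suppose also that the law $\nu$ of $\hat X_0$ satisfies $\nu\Gamma(x)=B\mu(x)/\pi(x)$ for some $B>0$. Then*

*(a) $P^*$ and $\Lambda$ are stochastic, and (1.1) holds with $\mu^*(z)=\nu(z)r(z)/B$ and $\mu^*(\infty)=\nu c/B$;*

*(b) the absorption time satisfies $\mathbb P(T\le t)=\mathbb E\,c(\hat X_t)/B$.*

*Proof.* Duality gives $\hat Ph=\Gamma(\pi\tilde P)^T=h$. Hence $\hat Pr=r-(\hat Pc-c)$, where $\hat Pc\ge c$, and so $P^*$ is stochastic. The rows of $\Lambda$ are probability vectors by the definition of $r$.

Note that $r(z')=0$ exactly when $\Gamma(z',\cdot)$ is constant. For $z\neq\infty$ we therefore have
$$\begin{aligned}
r(z)\,\Lambda P(z,y)&=\pi(y)\big(\Gamma\tilde P^T(z,y)-c(z)\big)\\
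&=\pi(y)\Big(\sum_{z'}\hat P(z,z')\big(\Gamma(z',y)-c(z')\big)+\hat Pc(z)-c(z)\Big)\\
&=r(z)\,P^*\Lambda(z,y).
\end{aligned}$$
Also $\mu^*\Lambda(x)=\nu\Gamma(x)\pi(x)/B=\mu(x)$. This proves (a).

Since $\hat Pr\le r$, the set $\{r=0\}$ is closed for $\hat P$. Induction gives $\mathbb P(X_t^*=z)=\mathbb P(\hat X_t=z)r(z)/B$ for $z\ne\infty$. Summing over $z$ and using $\mathbb Eh(\hat X_t)=B$ proves (b). ∎

For a set-valued dual, $c$ is the indicator of the dual state $S$. In that case Theorem 3.1 returns the dual of [15, Corollary 4.3].

### 3.2 Absorption time

*Proof of Theorem 1.3.* Take any $B\ge1$ for which $g=B\mu/\pi$ is at most $e^L-1$; the value $B=1$ is always available. Let $f_0$ be the independent rounding of $g$. Proposition 2.1 and Theorem 3.1 give a finite dual with at most $k$ levels and
$$\mathbb P(T\le t)=\mathbb E[\min f_t]/B. \tag{3.1}$$
Since $f_t$ eventually becomes constant, $\mathbb P(T>t)=\mathbb E\,r(f_t)/B\to0$. So this is a strong stationary dual.

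If $k<4L$, the error term in (1.3) exceeds one and there is nothing to prove. Otherwise let
$$\Delta=\max_y\Big(1-\frac{1+f_t(y)}{1+\tilde P^tg(y)}\Big)^+\le1.$$
Since $\tilde P^tg(y)=B\mu P^t(y)/\pi(y)$, we have
$$\frac{\min f_t}{B}\ge\frac{(1-\Delta)\big(1+B(1-\operatorname{sep}_\mu(t))\big)-1}{B}\ge1-\operatorname{sep}_\mu(t)-2\Delta. \tag{3.2}$$
Lemma 2.3, applied with $u/2$, gives $\mathbb P(\Delta>u)\le2n\exp(-ku^2/(800L^2))$ for $0<u\le1$. Integrating this bound, truncated at one, we find
$$\mathbb E\Delta^2\le\frac{800L^2(1+\log 2n)}{k}\le\frac{3200L^2\log n}{k}.$$
Thus $2\,\mathbb E\Delta\le120L\sqrt{(\log n)/k}$, and (1.3) follows from (1.2), (3.1) and (3.2). ∎

Adding a clock also controls the mean. Put $\tau_\mu=\sum_{t\ge0}\operatorname{sep}_\mu(t)$, the mean of a fastest strong stationary time, and let $\tau=\max_x\tau_{\delta_x}$.

**Corollary 3.2.** *Let $L=\log(1+1/\pi_{\min})$, and suppose that $\varepsilon=120L\sqrt{(\log n)/k}\le1/4$. For every $\mu$ there is a finite strong stationary dual with at most $k$ levels and*
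$$\mathbb ET\le\tau_\mu+10\,\varepsilon\lceil\log_2(1/\varepsilon)\rceil\,\tau.$$

*Proof.* Separation is nonincreasing, so its maximum over initial distributions is at most $1/2$ at time $\lfloor2\tau\rfloor$. This maximum is submultiplicative [1], so it is at most $\varepsilon$ at time $t_0=\lfloor2\tau\rfloor\lceil\log_2(1/\varepsilon)\rceil$.

Run the dual of Theorem 1.3 together with a clock modulo $t_0$. As part of the last transition of each round, replace an unabsorbed state $z$ by a sample from the initial dual law for the distribution $\Lambda(z,\cdot)$. This preserves the mean link, and hence (1.1). Each round fails to absorb with conditional probability at most $2\varepsilon$. Therefore
$$\mathbb ET\le\tau_\mu+\varepsilon t_0+t_0\sum_{j\ge1}(2\varepsilon)^j\le\tau_\mu+5\varepsilon t_0.\qquad∎$$

### 3.3 Sample path construction

Step 2 of Algorithm 1.5 is the coupling of Diaconis and Fill [5], written out for the nested-set dual.

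**Proposition 3.3.** *The value accepted by Algorithm 1.5 has law $\pi$. Each round accepts with probability at least $1-\operatorname{sep}_{x_0}(t)-120L\sqrt{(\log n)/k}$.*

*Proof.* Put $B=(e^L-1)\pi(x_0)\ge1$. We claim that the pair $(f_s,x_s)$ generated by the algorithm equals $(f,x)$ with probability
$$\hat P^s(f_0,f)\,f(x)\pi(x)/B.$$
This is clear for $s=0$. If it holds for $s$, then $(f_s,x_{s+1})=(f,y)$ has probability $\hat P^s(f_0,f)\,\tilde Pf(y)\,\pi(y)/B$. Step 2 next chooses $f'$ with probability $\hat P(f,f')f'(y)/\tilde Pf(y)$, which gives the claim for $s+1$.

A round therefore accepts the value $y$ with probability
$$\pi(y)\sum_f\hat P^t(f_0,f)\,(\min f)/B.$$
This is proportional to $\pi(y)$. The constant of proportionality is (3.1) for $\mu=\delta_{x_0}$, which was bounded above. ∎

## 4 The number of levels required

We prove Theorem 1.4 with a chain made of many nearly isolated lanes. A fast dual must keep the mass of every lane almost unchanged. A dual with few levels must often give different lanes the same density. We show that these two requirements conflict.

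### 4.1 A crossing lemma

Let $b\ge2$ be an integer, let $m=30b^2$, and let $\rho>0$. For $i=(a,v)\in I=\{1,\dots,b\}^2$ define the line
$$u_i(t)=\rho\,(a+vt/m),\qquad1\le t\le m.$$
The next proof counts crossings according to the difference of slopes, an idea borrowed from Córdoba's argument for the Kakeya problem [3].

**Lemma 4.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $0<\eta\le\min\{1/40,\ c_1\rho/\log b\}$, and let $p_1,\dots,p_m$ be a martingale in $[0,\infty)^I$. Let $\bar p_t$ be the average of the coordinates of $p_t$, and let $D_t$ be the number of distinct positive values among $p_t(i)e^{-u_i(t)}$, $i\in I$. Then*
$$\mathbb E\bar p_m\le\frac2{mb^2}\sum_{t=1}^m\mathbb E[\bar p_tD_t]+\frac1\eta\,\mathbb E\big[\bar p_m-\min_ip_m(i)\big]. \tag{4.1}$$

*Proof.* We may assume that the last term is less than $\mathbb E\bar p_m$. Weight the probability measure by $\bar p_m/\mathbb E\bar p_m$. Under the new measure $p_t/\bar p_t$ is a martingale, and this normalization leaves $D_t$ unchanged. It is thus enough to assume
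$$\bar p_t\equiv1,\qquad \mathbb E\min_ip_m(i)\ge1-\eta,$$
and to prove $\sum_t\mathbb ED_t\ge mb^2/2$.

Put $d_t(i)=p_t(i)-1$. The average over $i$ of $\mathbb E|d_m(i)|$ is at most $2\eta$. Call $i$ *tame* if $\max_t|d_t(i)|\le20\eta$. By Doob's maximal inequality, the expected fraction of indices that are not tame is at most $1/10$.

Let $H=C\eta\sqrt{\log b}$, where $C$ is an absolute constant chosen below. Call $(i,t)$ *good* if $i$ is tame and
$$|d_{t'}(i)-d_t(i)|\le H\sqrt{|t'-t|/m}\qquad\text{for all }t'. \tag{4.2}$$
Fix a power of two $r\le m$, and put $x=(H/2)\sqrt{r/m}$. Suppose that $i$ is tame and that (4.2) fails with $r\le|t'-t|<2r$. Then, less than $2r$ steps away from $t$, the sequence $d(i)$ completes an upcrossing or a downcrossing of some interval
$$[jx,(j+1)x]\subseteq[-20\eta,20\eta],\qquad j\in\mathbb Z.$$

There are at most $40\eta/x$ such intervals. By Doob's upcrossing inequality [13], the expected number of crossings of each is at most $2(\mathbb E|d_m(i)|+20\eta)/x$. Averaged over $i$, this is at most $44\eta/x$. Each completed crossing accounts for at most $4r$ values of $t$. The expected fraction of pairs $(i,t)$ failing in this way is therefore at most
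$$\frac{4r}m\cdot\frac{40\eta}x\cdot\frac{44\eta}x=O(\eta^2/H^2).$$
There are $O(\log b)$ values of $r$. For $C$ large enough, the expected fraction of good pairs is at least $4/5$.

Say that distinct indices $i=(a,v)$ and $i'=(a',v')$ *collide* at time $t$ if $(i,t)$ and $(i',t)$ are good and
$$\log p_t(i)-\log p_t(i')=u_i(t)-u_{i'}(t). \tag{4.3}$$
The logarithm is 2-Lipschitz on $[1/2,\infty)$. Hence the left side has modulus at most $80\eta$, which is less than $\rho$ for small $c_1$. It follows that $w=|v-v'|\ge1$ and $|a-a'|\le w$. For given $i$ and $w$, this leaves at most $6w$ choices of $i'$.

If the same indices collide at times $t<t'$, then (4.2) and (4.3) give
$$\rho w(t'-t)/m\le4H\sqrt{(t'-t)/m},$$
so $t'-t\le16mH^2/(\rho w)^2$. The number of times at which a given $i$ has a collision is thus at most
$$\sum_{w=1}^{b-1}6w\Big(1+\frac{16mH^2}{\rho^2w^2}\Big)\le3b^2+96\,m\,C^2c_1^2\,\frac{1+\log b}{\log b}\le\frac m5,$$
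provided that $c_1$ is small enough.

At any given time, the good indices without a collision give distinct positive values. Hence $\sum_t\mathbb ED_t\ge(4/5-1/5)mb^2$. ∎

### 4.2 A chain with many lanes

*Proof of Theorem 1.4.* Let $b$ be the largest integer with $b\log b\le c_1L/(200\varepsilon)$. Take $\varepsilon_0\le1/400$ small enough that $b\ge8$. Then $b\le L/\varepsilon$, and $b$ is of order $(L/\varepsilon)/\log(L/\varepsilon)$. Put
$$R=\Big\lfloor\frac{\log N}{8\log b}\Big\rfloor,\qquad \ell=\frac L{20R},\qquad \rho=\frac\ell b,\qquad \eta=\frac{10\varepsilon}R,\qquad M=Rm.$$
The assumptions on $N$ give $1\le R\le L/32$, so $\ell\ge1$. The choice of $b$ ensures that $\eta$ satisfies the hypothesis of Lemma 4.1. We will show that more than $Rb^2/8$ levels are needed, which implies the theorem.

*The chain.* Index the lanes by $j=(g,i_1,\dots,i_R)\in\mathcal J=\{1,\dots,R\}\times I^R$. Set $U_j(0)=0$ and
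$$U_j\big((r-1)m+t\big)=3\ell(g+r)+u_{i_r}(t),\qquad1\le r\le R,\quad1\le t\le m.$$
Since $0<u_i\le2\ell$, each $U_j$ is increasing and is bounded by $8R\ell=2L/5$.

Lane $j$ has states $(j,0),\dots,(j,M)$ with weights $\omega_j(t)=e^{U_j(t)}$, and one further state $o_j$. The weight of $o_j$ is chosen to make the total weight of the lane $(M+3)e^{2L/5}$. In particular it is at least $2\omega_j(M)$.

The chain moves deterministically along $(j,0),\dots,(j,M),o_j$. From $o_j$ it moves to $(j,t)$ with probability $\omega_j(t)-\omega_j(t-1)$ divided by the weight of $o_j$, where $\omega_j(-1)=0$. Otherwise it stays at $o_j$. Each lane is ergodic, and the normalized weights $\pi$ are stationary. Since
$$|\mathcal J|(M+3)\le33R^2b^{2R+2}\le b^{8R}\le N,$$
there are at most $N$ states, and $1/\pi_{\min}\le Ne^{2L/5}\le e^L-1$.

Let $\mu$ be uniform on the states $(j,0)$. The lanes have equal mass under both $\mu$ and $\pi$, so we can fix $t_*\ge M$ with $\operatorname{sep}_\mu(t_*)\le\varepsilon/2$. Now add a small symmetric flow between every two states $o_j$, taken from their holding probabilities. This makes the chain ergodic and preserves $\pi$. Make the flow so small that

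- $\operatorname{sep}_\mu(t_*)\le\varepsilon$, and
- from any state, the probability of changing lanes within $Kt_*$ steps is at most $\varepsilon/|\mathcal J|$.

*The lane masses.* Suppose that a dual with at most $k\le Rb^2/8$ levels satisfies $\mathbb P(T>Kt_*)\le2\varepsilon$. For $t\le M$, the measure $\mu P^t$ is supported on the states $(j,t)$, $j\in\mathcal J$. Almost surely, so is $\Lambda(X_t^*,\cdot)$. By (1.1),
$$p_t(j)=|\mathcal J|\,\Lambda\big(X_t^*,(j,t)\big),\qquad0\le t\le M,$$
is a martingale. Its coordinates average to one, and each has expectation one. At each time $t$, the numbers $p_t(j)e^{-U_j(t)}$ take at most $k$ positive values.

Let $a(z)$ be the probability of absorption from $z$ within $Kt_*-M$ steps. Then $\Lambda(z,\cdot)P^{Kt_*-M}\ge a(z)\pi$. Evaluating both sides on lane $j$ gives $p_M(j)+\varepsilon\ge a(X_M^*)$. Since the minimum is concave, it follows that
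$$\mathbb E\min_jp_t(j)\ge1-3\varepsilon,\qquad0\le t\le M. \tag{4.4}$$

*The loss in one block.* Let $W_r$ be the average over $(g,i_{r+1},\dots,i_R)$ of
$$\mathbb E\min_{i_1,\dots,i_r}p_{rm}(g,i_1,\dots,i_R).$$
Then $W_0=1$, and $W_r\ge1-3\varepsilon$ by (4.4).

Fix $r\ge1$. For each $(g,i_r,\dots,i_R)$, select the prefix $(i_1,\dots,i_{r-1})$ that minimizes $p_{(r-1)m}$, breaking ties by a fixed rule. For fixed $g$ and $(i_{r+1},\dots,i_R)$ this gives $b^2$ selected lanes, indexed by $i_r$. The selection is known at time $(r-1)m$. The selected coordinates of $p_t$ therefore form a martingale for $(r-1)m<t\le rm$, and Lemma 4.1 applies to it.

Each selected coordinate $p$ has expectation at most one. By (4.4),
$$\mathbb E|p-1|\le2\,\mathbb E(1-p)^+\le6\varepsilon.$$
Let $D'_t$ count only the distinct values arising from selected coordinates with $|p-1|\le1/4$. With sums taken over the $b^2$ selected coordinates, we have
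$$\bar p_tD_t\le D_t+\sum|p-1|\le D_t'+5\sum|p-1|.$$
Thus $\mathbb E[\bar p_tD_t]\le\mathbb ED'_t+30\varepsilon b^2$.

At a given time, the exponents $U_j(t)$ for different $g$ differ by at least $\ell\ge1$, whereas $(5/4)/(3/4)<e$. The densities counted by $D'_t$ for different $g$ are therefore distinct. Hence the average of $D_t'$ over $g$ is at most $k/R$.

Now average (4.1) over $(g,i_{r+1},\dots,i_R)$. Its left side becomes $W_{r-1}$, and the expected minimum becomes at least $W_r$. We obtain
$$1-3\varepsilon\le W_{r-1}\le\frac{2k}{Rb^2}+60\varepsilon+\frac{W_{r-1}-W_r}\eta.$$
Since $k\le Rb^2/8$ and $\varepsilon\le1/400$, this gives $W_{r-1}-W_r\ge\eta/2$. Summing over $r$ yields $W_R\le1-5\varepsilon$, which contradicts (4.4). ∎
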